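\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\def\la{\langle}
\def\ra{\rangle}
\def\B{\mathbb B}
\def\R{\mathbb R}
\def\O{\Omega}
\def\ox{\bar x}
\def\h{\hfill\square}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\dist}{dist}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf DIFFERENCES OF CONVEX SETS THAT GUARANTEE\\ THE INTERSECTION RULES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract:} Mordukhovich and Nam derived the intersection rules for normal cones and support functions of two convex sets, one of them bounded, from the condition $0\in\inte(\O_1-\O_2)$. We study how far this condition can be weakened when only the difference $D=\O_1-\O_2$ is known. We introduce a facial condition on $D$ that yields both rules in any normed space and allows the sets to form an extremal system. For compact $D\subset\R^n$ it is necessary and sufficient for the rules to hold for all pairs with difference $D$. In that setting a single pair of multiples of $D$ is the worst one, also for error bounds up to constants and a linear term. For closed bounded $D$ in a Banach space, the facial condition is the weakest condition for the support function rule that survives adding to $D$ a segment in a feasible direction. If $D$ is known only near the origin and one of the sets is bounded, then in any normed space the rules are guaranteed in exactly two cases: the origin is interior to $D$ relative to its span, or the normal cone to $D$ at the origin spans the dual space.}

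\section{Introduction}

Much of convex calculus rests on two formulas for an intersection of convex sets. One represents its normal cone as a sum of normal cones, a property also called the {\em strong CHIP}. The other represents its support function as an exact infimal convolution. Both can fail for a disc and a tangent segment, so a {\em qualification condition} is needed.

The most widely used conditions involve only the {\em difference} $D=\O_1-\O_2$. In finite dimensions it suffices that the origin belong to the relative interior of $D$; see \cite{r}. For closed sets in Banach spaces, Attouch and Br\'ezis \cite{AB} require that $D$ generate a closed subspace. Mordukhovich and Nam \cite{mn} observed that the condition $0\in\inte D$ says precisely that the sets do not form an {\em extremal system}, i.e., cannot be made disjoint by arbitrarily small translations. They deduced both formulas from this {\em difference interiority condition} when one set is bounded, with no closedness or completeness assumptions. Their approach is developed further in \cite{mnrt,cmn}. Other known conditions, such as linear regularity \cite{bbl} and closedness of a sum of epigraphs \cite{bw,bj}, examine the two sets themselves.

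This paper asks which differences $D$ guarantee the two formulas. We show that there are such differences beyond the reach of interiority and polyhedrality. They are described by a {\em facial condition}, which concerns the way $D$ meets its minimal face $F$ containing the origin. This condition is sufficient in every normed space. It is also {\em necessary} for the support function formula to hold for all pairs with difference $D$, provided that $F$ is bounded and has the origin in its relative interior. This settles the question for all bounded differences in finite dimensions, and for compact ones the normal cone formula has the same answer. For instance, every pair whose difference is a half-disc centered at the origin satisfies both formulas, although each such pair is extremal.

Without the assumptions on $F$, necessity can fail. We recover it for closed $D$ that are either bounded subsets of a Banach space or arbitrary subsets of $\R^n$, by asking that the guarantee persist when a segment in a feasible direction is added to $D$. Then the only possibilities for the support function formula are relative interiority and the facial condition.

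The facial condition is not local, and this is unavoidable. For pairs with one bounded set in a normed space, we prove that a condition on $D$ {\em near the origin} can add to relative interiority only one case, in which the intersection is a single point. For closed sets in Banach spaces, the same case is the only possible addition to the Attouch--Br\'ezis condition among conditions on the cone generated by $D$.

Section~2 introduces the facial condition and shows how it passes from $D$ to the two sets. Section~3 contains the intersection rules, their converse, and the error bounds. Section~4 treats closed differences in Banach spaces, and Section~5 is devoted to local conditions.

Throughout, $X$ is a real normed space with dual $X^*$ and closed unit ball $\B$, and $\B(x;r):=x+r\B$. For a nonempty convex set $\O\subset X$ we put $\cone\O:=\{tx\,|\;t\ge0,\ x\in\O\}$. We write $\ri\O$ for the interior of $\O$ relative to its affine hull, which {\em need not be closed}. The support function and the normal cone at $\ox\in\O$ are
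$$
\sigma_\O(x^*):=\sup_{x\in\O}\la x^*,x\ra,\qquad N(\ox;\O):=\big\{x^*\in X^*\big|\;\sigma_\O(x^*)=\la x^*,\ox\ra\big\}.
$$

\section{Minimal Faces of Set Differences}

By a {\em pair} we always mean two convex sets $\O_1,\O_2\subset X$ with a common point. A pair is closed, or bounded, if both of its sets are. It satisfies the {\em normal rule} if
\begin{equation}\label{ni}
N(\ox;\O_1\cap\O_2)=N(\ox;\O_1)+N(\ox;\O_2)\quad\mbox{for all }\ \ox\in\O_1\cap\O_2,
\end{equation}
and the {\em support rule} if
\begin{equation}\label{si}
\sigma_{\O_1\cap\O_2}(x^*)=\min\big\{\sigma_{\O_1}(x_1^*)+\sigma_{\O_2}(x_2^*)\big|\;x_1^*+x_2^*=x^*\big\}\quad\mbox{for all }\ x^*\in X^*.
\end{equation}
The relations ``$\supset$'' in \eqref{ni} and ``$\le$'' in \eqref{si} always hold. The support rule implies the normal rule. The converse is true if $\O_1\cap\O_2$ is weakly compact, since then every $x^*$ is normal to this set at some point. Neither rule is affected by a common translation or dilation of the sets.

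We use two known sufficient conditions.

\medskip\noindent
{\bf (MN)} \cite[Theorem~4.1]{mn} {\em If one set of a pair is bounded and $0\in\ri(\O_1-\O_2)$, then the support rule holds.}

\medskip\noindent
{\bf (AB)} \cite{AB} {\em If $X$ is Banach, the pair is closed, and $\cone(\O_1-\O_2)$ is a closed subspace, then the support rule holds.}

\medskip\noindent
The first result is stated in \cite{mn} with the interior. To get the above form, move a common point to the origin, apply that statement in the normed space $\spa(\O_1-\O_2)$, extend $x_1^*$ to $X$ by the Hahn--Banach theorem, and put $x_2^*:=x^*-x_1^*$.

Now let $D\subset X$ be convex with $0\in D$. A {\em decomposition} of $D$ is a pair with $\O_1-\O_2=D$. The following notation is kept in the whole paper:
$$
K:=\cone D,\qquad L:=K\cap(-K),\qquad F:=D\cap L,\qquad N:=N(0;D).
$$
Thus $L=\cone F$ is a linear subspace on which all elements of $N$ vanish, and $F$ is the {\em minimal face} of $D$ containing the origin; see, e.g., \cite{dr}. The identity $-x=y-(x+y)$ shows that
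\begin{equation}\label{face}
\big[x,y\in K,\ \ x+y\in L\big]\Longrightarrow x,y\in L.
\end{equation}

\begin{Definition}{\bf(facial condition).}\label{fc} The set $D$ satisfies the {\sc facial condition} if $F$ is bounded, $0\in\ri F$, and for every $u^*\in X^*$ there is $h^*$ such that
\begin{equation}\label{E}
h^*\in N\quad\mbox{and}\quad\sigma_D(u^*+h^*)=\sigma_F(u^*).
\end{equation}
\end{Definition}

The requirement $0\in\ri F$ is automatic when $L$ is finite-dimensional. The inequality ``$\ge$'' in \eqref{E} holds for every $h^*\in N$, so $h^*$ plays the role of an exact linear penalty for leaving $F$.

\begin{Proposition}{\bf(particular cases).}\label{cases} The facial condition holds in each of the following situations:

{\bf(i)} $D$ is bounded and $0\in\ri D$.

{\bf(ii)} $D$ satisfies the {\sc vertex condition} $N-N=X^*$. In this case $F=\{0\}$.

{\bf(iii)} $F$ is bounded, $0\in\ri F$, and some $h_0^*\in X^*$ satisfies $\dist(x;F)\le-\la h_0^*,x\ra$ for all $x\in D$. This includes all polytopes $D$.
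\end{Proposition}
{\bf Proof.} In (i) we have $F=D$ and take $h^*=0$. In (ii) all functionals vanish on $L$, so $F=\{0\}$, and \eqref{E} says that $h^*$ and $u^*+h^*$ belong to $N$. In (iii) take $h^*:=\|u^*\|h_0^*$ and use $\la u^*,x\ra\le\sigma_F(u^*)+\|u^*\|\dist(x;F)$. If $D$ is a polytope, a large multiple of a functional exposing $F$ satisfies the inequality in (iii) at all vertices, and hence on $D$ by convexity. $\h$

\medskip
The next lemma is the reason why a property of the difference gives information about each of the sets.

\begin{Lemma}{\bf(inheritance of exact penalties).}\label{inherit} Let $(\O_1,\O_2)$ be a decomposition of $D$ with $0\in\O_1\cap\O_2$, and put $F_i:=\O_i\cap L$. Then
$$
F_1\subset F,\qquad F_2\subset-F,\qquad F_1-F_2=F,\qquad F_1\cap F_2=\O_1\cap\O_2.
$$
If $F$ is bounded and $u^*,h^*$ satisfy \eqref{E}, then
\begin{equation}\label{split}
\sigma_{\O_1}(u^*+h^*)=\sigma_{F_1}(u^*)\quad\mbox{and}\quad\sigma_{\O_2}(-u^*-h^*)=\sigma_{F_2}(-u^*).
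\end{equation}
\end{Lemma}
{\bf Proof.} We have $\O_1\subset D$ and $\O_2\subset-D$. This gives the two inclusions and $\O_1\cap\O_2\subset L$. Clearly $F_1-F_2\subset F$. If $x_i\in\O_i$ and $x_1-x_2\in F$, then \eqref{face} applied to $x_1$ and $-x_2$ yields $x_i\in F_i$. Hence $F_1-F_2=F$.

Since $h^*$ vanishes on $L$, both relations in \eqref{split} hold with ``$\ge$''. Their left-hand sides add up to $\sigma_D(u^*+h^*)$. Their right-hand sides are finite and add up to $\sigma_F(u^*)$. By \eqref{E}, neither inequality is strict. $\h$

\section{Intersection Rules under the Facial Condition}

We begin with sufficiency. No closedness or completeness is assumed.

\begin{Theorem}{\bf(intersection rules).}\label{suff} If $D$ satisfies the facial condition, then every decomposition of $D$ satisfies the support rule and the normal rule.
\end{Theorem}
{\bf Proof.} We may assume that $0\in\O_1\cap\O_2$. Fix $x^*\in X^*$. By Lemma~\ref{inherit}, the pair $(F_1,F_2)$ is bounded and $0\in\ri(F_1-F_2)$. Thus (MN) provides $u_1^*,u_2^*\in X^*$ with
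$$
u_1^*+u_2^*=x^*,\qquad\sigma_{F_1}(u_1^*)+\sigma_{F_2}(u_2^*)=\sigma_{\O_1\cap\O_2}(x^*).
$$
Let $h_1^*$ and $h_2^*$ correspond in \eqref{E} to $u_1^*$ and $-u_2^*$, respectively, and put $h^*:=h_1^*+h_2^*$. Elements of $N$ are nonpositive on $\O_1$ and nonnegative on $\O_2$. Therefore \eqref{split} gives
\begin{align*}
\sigma_{\O_1}(u_1^*+h^*)&\le\sigma_{\O_1}(u_1^*+h_1^*)=\sigma_{F_1}(u_1^*),\\
\sigma_{\O_2}(u_2^*-h^*)&\le\sigma_{\O_2}(u_2^*-h_2^*)=\sigma_{F_2}(u_2^*).
\end{align*}
Adding these inequalities verifies \eqref{si} with $x_1^*:=u_1^*+h^*$ and $x_2^*:=u_2^*-h^*$. $\h$

\medskip
For the converse it is enough to examine one decomposition. Suppose that $F$ is bounded and $0\in\ri F$. Choose $r>0$ with $L\cap r\B\subset F$ and put
$$
\kappa:=\frac{{\rm diam}\,F}{r},\qquad M:=\kappa+1.
$$
Then $-F\subset\kappa F$, and consequently $D\cap(-MD)=F$. We call the decomposition
$$
\Lambda_1:=\frac1{M+1}D,\qquad\Lambda_2:=-\frac M{M+1}D
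$$
the {\em test pair}. It is a dilation of the pair $(D,-MD)$.

\begin{Theorem}{\bf(necessity of the facial condition).}\label{nec} Suppose that $F$ is bounded and $0\in\ri F$, as is the case for every bounded $D$ in finite dimensions. Then the following are equivalent:

{\bf(i)} $D$ satisfies the facial condition.

{\bf(ii)} Every decomposition of $D$ satisfies the support rule.

{\bf(iii)} The test pair satisfies the support rule.

\noindent If $F$ is weakly compact, the support rule can be replaced by the normal rule in {\rm(ii)} and {\rm(iii)}.
\end{Theorem}
{\bf Proof.} Theorem~\ref{suff} gives (i)$\Longrightarrow$(ii), and (ii)$\Longrightarrow$(iii) is trivial. Assume (iii) and fix $u^*\in X^*$. The support rule for $(D,-MD)$ provides $h^*\in X^*$ such that
\begin{equation}\label{test}
\sigma_D(u^*+h^*)+M\sigma_D(h^*)\le\sigma_F(u^*).
\end{equation}
Both terms on the left are nonnegative and hence finite. On the other hand, $-F\subset\kappa F$ yields
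$$
\sigma_F(u^*)\le\sigma_F(u^*+h^*)+\sigma_F(-h^*)\le\sigma_D(u^*+h^*)+\kappa\sigma_D(h^*).
$$
Since $M>\kappa$, we get $\sigma_D(h^*)=0$ and then $\sigma_D(u^*+h^*)=\sigma_F(u^*)$. Thus \eqref{test} implies \eqref{E}, which proves (i). The last assertion follows because $\Lambda_1\cap\Lambda_2$ is a multiple of $F$. $\h$

\begin{Corollary}{\bf(compact differences in finite dimensions).}\label{fd} Let $D\subset\R^n$ be compact and convex with $0\in D$, and fix $h_0^*\in\ri N$. All decompositions of $D$ (equivalently, all closed ones) satisfy the normal rule if and only if
\begin{equation}\label{exact}
\begin{array}{c}
\mbox{for every $u^*$ there is $\varepsilon>0$ such that $h_0^*+\varepsilon u^*$}\\
\mbox{attains its maximum over $D$ at a point of $F$.}
\end{array}
\end{equation}
Moreover, the following assertions hold:

{\bf(i)} Condition \eqref{exact} implies that $\dim F+\dim N=n$.

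{\bf(ii)} If $D$ is a smooth convex body and $n\ge2$, then \eqref{exact} holds if and only if $0\in\inte D$.

{\bf(iii)} If $D$ is a planar convex body with the origin on its boundary, then \eqref{exact} holds if and only if the origin is a corner of $D$ or lies on a boundary segment joining two corners.
\end{Corollary}
{\bf Proof.} Condition \eqref{exact} gives \eqref{E} with $h^*=h_0^*/\varepsilon$. Conversely, if $h^*$ satisfies \eqref{E}, then $th_0^*-h^*\in N$ for large $t$, and so $th_0^*$ satisfies \eqref{E} too. Thus \eqref{exact} is the facial condition, and Theorem~\ref{nec} applies; note that the test pair is closed.

For $u^*\in L^\perp$, condition \eqref{E} means that $h^*$ and $u^*+h^*$ belong to $N$. Hence $N-N=L^\perp$, which proves (i). For $u^*\notin L^\perp$, condition \eqref{E} shows that the normal cone to $D$ at a maximizer of $u^*$ on $F$ contains both $N$ and $u^*+h^*\notin L^\perp$. If the origin is a boundary point, this maximizer is therefore a nonsmooth point. In the setting of (ii), assertion (i) would then give $\dim L=n-1\ge1$, so such a $u^*$ would exist. This proves (ii).

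In (iii), if $F=\{0\}$, the facial condition reads $N-N=\R^2$, i.e., the origin is a corner. If $F=[p,q]$ with $p\ne q$, the preceding argument shows that $p$ and $q$ must be corners. Conversely, suppose they are. If $\la u^*,q-p\ra\ge0$, choose $w^*\in N(q;D)$ with $\la w^*,q-p\ra>0$ and write $u^*=\alpha w^*+\beta h_0^*$ with $\alpha\ge0$. Then $u^*+|\beta|h_0^*\in N(q;D)$, which gives \eqref{E}. The other case is symmetric. $\h$

\begin{Example}{\bf(half-disc and stadium).}\label{stadium} {\rm In the Euclidean plane consider
$$
D_1:=\big\{(s,t)\big|\;s^2+t^2\le1,\ t\ge0\big\},\qquad D_2:=\B\big((0,1);1\big)-\big([-1,1]\times\{0\}\big).
$$
These sets coincide near the origin and have the same $K$, $F$, and $N$. By Corollary~\ref{fd}(iii), every decomposition of $D_1$ satisfies both rules. The displayed decomposition of $D_2$ satisfies neither.}
\end{Example}

The test pair is also the worst decomposition in a quantitative sense. Define the {\em error modulus} of a pair by
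$$
\omega_{\O_1,\O_2}(t):=\sup\big\{\dist(x_1;\O_1\cap\O_2)\big|\;x_i\in\O_i,\ \|x_1-x_2\|\le t\big\},\qquad t\ge0.
$$
The pair is {\em linearly regular} if $\omega_{\O_1,\O_2}(t)\le ct$ for some $c$ and all $t\ge0$.

\begin{Theorem}{\bf(error bounds determined by the difference).}\label{error} Suppose that $F$ is bounded and $0\in\ri F$.

{\bf(i)} Every decomposition of $D$ satisfies
$$
\omega_{\O_1,\O_2}(t)\le(2\kappa+1)(\kappa+2)\,\omega_{\Lambda_1,\Lambda_2}(t)+\kappa t\quad\mbox{for all }\ t\ge0.
$$

{\bf(ii)} All decompositions of $D$ are linearly regular if and only if there is $c>0$ such that for every $u^*\in X^*$ condition \eqref{E} holds with some $h^*$ satisfying $\|h^*\|\le c\|u^*\|$.
\end{Theorem}
{\bf Proof.} Let $\mu$ be the error modulus of $(D,-MD)$. By dilation and monotonicity, $\mu(t)\le(\kappa+2)\omega_{\Lambda_1,\Lambda_2}(t)$. We use the standard formula for a convex set $\O$:
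\begin{equation}\label{dist}
\dist(x;\O)=\sup_{\|u^*\|\le1}\big(\la u^*,x\ra-\sigma_\O(u^*)\big).
\end{equation}

To prove (i), assume that $0\in\O_1\cap\O_2$ and take $x_i\in\O_i$ with $\|x_1-x_2\|\le t$. For any $y\in F_2$ we have $x_1-y\in D$ and $x_2-y\in-D+F\subset-MD$. Hence $\dist(x_1-y;F)\le\mu(t)$. Taking the supremum over $y$, we get for $\|u^*\|\le1$ that
$$
\la u^*,x_1\ra+\sigma_{F_2}(-u^*)\le\sigma_F(u^*)+\mu(t)=\sigma_{F_1}(u^*)+\sigma_{F_2}(-u^*)+\mu(t).
$$
Cancelling the finite term $\sigma_{F_2}(-u^*)$ yields $\dist(x_1;F_1)\le\mu(t)$. In the same way, the points $y-x_2\in D$ and $y-x_1\in-MD$ with $y\in F_1$ give $\dist(x_2;F_2)\le\mu(t)$.

Next let $y_i\in F_i$ with $\delta:=\|y_1-y_2\|>0$. Since $L\cap r\B\subset F_1-F_2$, there are $z_i\in F_i$ with $z_1-z_2=r(y_2-y_1)/\delta$. The point
$$
\frac{ry_1+\delta z_1}{r+\delta}=\frac{ry_2+\delta z_2}{r+\delta}\in F_1\cap F_2
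$$
lies within distance $\kappa\delta$ of $y_1$. Thus $\dist(y_1;\O_1\cap\O_2)\le\kappa\|y_1-y_2\|$ for all $y_i\in F_i$. Choosing $y_i$ almost nearest to $x_i$ gives
$$
\dist(x_1;\O_1\cap\O_2)\le\mu(t)+\kappa\big(2\mu(t)+t\big),
$$
which proves (i).

By (i), all decompositions are linearly regular if and only if $(D,-MD)$ is. Let $x\in D$, $y\in-MD$, and $\|u^*\|\le1$. If \eqref{E} holds with $\|h^*\|\le c$, then
$$
\la u^*,x\ra-\sigma_F(u^*)\le-\la h^*,x\ra\le\la h^*,y-x\ra\le c\|x-y\|,
$$
and so $\mu(t)\le ct$ by \eqref{dist}. Conversely, let $\mu(t)\le ct$ and $\|u^*\|=1$. Then the convex set
$$
\big\{\big(x-y,\la u^*,x\ra-\sigma_F(u^*)\big)\big|\;x\in D,\ y\in-MD\big\}\subset X\times\R
$$
misses the open cone $\{(z,\tau)\,|\;\tau>c\|z\|\}$. Separation provides $h^*$ with $\|h^*\|\le c$ and $\la u^*,x\ra+\la h^*,x-y\ra\le\sigma_F(u^*)$ for all such $x,y$. This is \eqref{test}, which implies \eqref{E}. $\h$

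\begin{Example}{\bf(facial condition without H\"older error bounds).}\label{holder} {\rm Let $D\subset\R^3$ be the convex hull of the unit disc in $\R^2\times\{0\}$ and the points $p_k:=(1,1/k,2^{-k})$, $k\ge1$. This set is compact, $F$ is the disc, and we may take $M=3$. Given $u^*=(a,b,c)$, the inequality $a+b/k>\sqrt{a^2+b^2}$ holds for only finitely many $k$. Hence \eqref{E} holds with $h^*=(0,0,-t)$ for large $t$, and all decompositions of $D$ satisfy both rules. However, $(1,1/k,0)\in-3D$, so
$$
\mu(2^{-k})\ge\dist(p_k;F)\ge\sqrt{1+k^{-2}}-1\ge1/(3k^2).
$$
Thus the error modulus of the test pair is not $O(t^\gamma)$ as $t\downarrow0$ for any $\gamma>0$.}
\end{Example}

\begin{Remark}{\bf(comparison with known results).} {\rm

{\bf(i)} Normal cones are local objects. Hence Theorem~\ref{suff} gives the equality in \eqref{ni} at $\ox$ whenever $(\O_1\cap V)-(\O_2\cap V)$ satisfies the facial condition for some convex neighborhood $V$ of $\ox$. This covers the bounded extremality condition of \cite[Theorem~3.1]{mn}: if $r\B\subset\O_1-(\O_2\cap W)$ for a bounded convex neighborhood $W$ of $\ox$, take $V:=W+r\B$.

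{\bf(ii)} Passing to a minimal face is the idea of {\em facial reduction}, due to Borwein and Wolkowicz \cite{bwo}. Scott \cite{scott} developed it for two convex sets in $\R^n$ and related it to the faces of their difference. His formulas need no qualification, but they involve the sets restricted to a suitable affine subspace. The first step in the proof of Theorem~\ref{suff} is a reduction of this kind. Our results determine when the difference allows one to return to the original sets.

{\bf(iii)} Properties like \eqref{E} are familiar for a single set. They appear in the theory of nice cones \cite{pat} and, in the form \eqref{exact}, as exact regularization \cite{ft}. The inequality in Proposition~\ref{cases}(iii) is weak sharpness in the sense of \cite{bf}. To our knowledge, it has not been observed that such a property of the difference characterizes the intersection rules for all of its decompositions. The proof of Theorem~\ref{error}(i) uses R{\aa}dstr\"om's cancellation argument \cite{rad} and Robinson's error estimate \cite{rob}.

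{\bf(iv)} For closed pairs, the epigraph closedness condition of \cite{bw,bj} is equivalent to the support rule itself, so Theorem~\ref{suff} is a way of verifying it from $D$ alone. That the normal rule does not imply linear regularity is known from \cite{bbt}. Example~\ref{holder} serves to show that Theorem~\ref{suff} cannot be obtained through linear regularity.}
\end{Remark}

\section{Closed Differences in Banach Spaces}

We first show that the assumption $0\in\ri F$ cannot be deleted from Theorem~\ref{nec}.

\begin{Example}{\bf(two Hilbert cubes).}\label{cube} {\rm Let $(e_k)$ be the standard basis of $\ell_2$, and let $Q:=\{x\in\ell_2\,|\;|x_k|\le1/k\mbox{ for all }k\}$. For $D=Q$ we have $F=Q$ and $0\notin\ri F$, so the facial condition fails. Nevertheless, every closed decomposition of $Q$ satisfies the support rule. Indeed, assume that $0\in\O_1\cap\O_2$. For $u\in\ell_2$ we have
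$$
\sigma_{\O_1}(u)\le\sum_k\sigma_{\O_1}(u_ke_k),\qquad\sigma_{\O_2}(-u)\le\sum_k\sigma_{\O_2}(-u_ke_k).
$$
The left-hand sides and the right-hand sides both add up to $\sum_k|u_k|/k$, so equality holds in each. Thus $\O_i$ is the product of its coordinate projections $I_{ik}$. The maximum of $t\mapsto u_kt$ over $I_{1k}\cap I_{2k}$ equals its maximum over one of these two intervals. Assigning each coordinate of $u$ to the corresponding set verifies \eqref{si}.

Now define an injective bounded operator by $Te_{2k-1}:=e_{2k-1}$ and $Te_{2k}:=e_{2k-1}+e_{2k}/k$. Since $TQ$ is symmetric, each decomposition $(\lambda TQ,-(1-\lambda)TQ)$ with $0<\lambda<1$ consists of nested sets and satisfies the support rule. The images $\O_1,\O_2$ of the odd and even parts of $Q$ form another decomposition, with $\O_1\cap\O_2=\{0\}$. If $\sum_ke_{2k-1}/k=u+v$ with $u\perp\O_1$ and $v\perp\O_2$, then $v_{2k-1}=1/k$ and $v_{2k}=-1$ for all $k$, which is impossible in $\ell_2$. So this decomposition violates the normal rule.}
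\end{Example}

The guarantee enjoyed by $Q$ is fragile. Call $D+[0,v]$ with $v\in K$ a {\em stretching} of $D$. Stretching does not change $K$, and it preserves the conditions $0\in\inte D$ and $0\in\ri D$, the Attouch--Br\'ezis condition, and polyhedrality. The next theorem describes the differences whose guarantee survives it.

\begin{Theorem}{\bf(conditions stable under stretching).}\label{stretch} Let $X$ be Banach, and let $D\subset X$ be closed and convex with $0\in D$. Suppose that $F$ is bounded or contains a half-line, which is automatic if $D$ is bounded or $\dim X<\infty$. Then the following are equivalent:

{\bf(i)} For every $v\in K$, all closed decompositions of $D+[0,v]$ satisfy the support rule.

{\bf(ii)} Either $0\in\ri D$, or $D$ satisfies the facial condition.
\end{Theorem}
{\bf Proof.} Put $S:=D\cap(-D)$. This is a closed symmetric convex set that spans $L$.

Assume (ii). Then $L\cap r\B=S\cap r\B$ for some $r>0$, so $L$ is closed. The set $D_v:=D+[0,v]$ has the same $K$, $L$, and $N$ as $D$. If $0\in\ri D$, then $K=L$ and (i) follows from (AB). Otherwise it suffices, by Theorem~\ref{suff}, to check the facial condition for $D_v$. If $v\in L$, the minimal face of $D_v$ is $F+[0,v]$, and each $h^*$ from \eqref{E} still works because $\la h^*,v\ra=0$. If $v\notin L$, the minimal face of $D_v$ is $F$ by \eqref{face}. Choose $w^*\in L^\perp$ with $\la w^*,v\ra>0$. Applying \eqref{E} to $w^*$ gives $h_0^*\in N$ with $w^*+h_0^*\in N$, whence $\la h_0^*,v\ra<0$. Then \eqref{E} holds for $D_v$ with $h^*$ replaced by $h^*+th_0^*$ for large $t$. This proves (i).

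Now assume (i). We first show that $0\in\ri F$. Let $p$ be the Minkowski gauge of $S$ on $L$; it is a seminorm with $S=\{p\le1\}$. Take $e\in L$ with $p(e)=1$. Replacing $e$ by $-e$ if necessary, we may suppose that $te\notin D$ for all $t>1$. The pair $(D,[0,2e])$ is a closed decomposition of $D+[0,-2e]$ with intersection $[0,e]$. Apply the normal rule at $e$ to a functional that equals $1$ at $e$. All normals to $[0,2e]$ at $e$ vanish at $e$, so we obtain $u^*\in N(e;D)$ with $\la u^*,e\ra=1$. In particular, $|u^*|\le1$ on $S$.

For $m=1,2,\ldots$ consider the continuous seminorms
$$
p_m(x):=\sup\big\{|\la u^*,x\ra|\,\big|\;\|u^*\|\le m,\ |u^*|\le1\mbox{ on }S\big\},\qquad x\in X.
$$
By the preceding paragraph, the complete metric space $S$ is the union of the closed sets $S_m:=\{x\in S\,|\;p_m(x)=1\}$ and $\frac m{m+1}S$. Each $S_m$ has empty interior in $S$, since $tx\notin S_m$ for $x\in S_m$ and $0\le t<1$. The Baire theorem thus provides $x\in S$, $\delta>0$, and $\lambda\in(0,1)$ with $S\cap\B(x;\delta)\subset\lambda S$. For $z\in L\cap\delta\B$, the continuous function $t\mapsto p(x+tz)$ on $[0,1]$ is at most $\lambda$ at $t=0$ and takes no value in $(\lambda,1]$. Hence $p(x+z)\le\lambda$ and $p(z)\le2$. This shows that $L\cap(\delta/2)\B\subset S\subset F$, i.e., $0\in\ri F$.

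If $F=D$, we get $0\in\ri D$. If $F$ is bounded, the facial condition follows from (i) with $v=0$ and Theorem~\ref{nec}, because the test pair is closed. It remains to exclude the case where $F$ contains a half-line and there is $v\in D\setminus L$. The direction $e$ of this half-line belongs to $L$, and $D+se\subset D$ for $s\ge0$ since $D$ is closed. Therefore the compact convex set
$$
C:=\big\{se+tv\big|\;0\le t\le1,\ 0\le s\le\sqrt t\big\}\subset K
$$
satisfies $D+C=D+[0,v]$. The intersection of the pair $(D,-C)$ lies in $L\cap(-C)=\{0\}$, so its normal cone at the origin is $X^*$. But all elements of $N(0;D)$ vanish at $e$, while every $w^*\in N(0;-C)$ satisfies $\la w^*,\sqrt t\,e+tv\ra\ge0$ for $0<t\le1$, and so $\la w^*,e\ra\ge0$. Thus the normal rule fails, contrary to (i). $\h$

\begin{Remark}{\bf(scope of the characterization).} {\rm For bounded $D$ the first alternative in (ii) is contained in the second. The proof also shows that the facial condition for closed sets in a Banach space is preserved by stretching. So, for closed bounded differences in Banach spaces, it is the weakest condition that guarantees the support rule and is preserved by stretching. Without the stability requirement we do not obtain a criterion when $F$ is unbounded or $0\notin\ri F$. Example~\ref{cube} shows that in the latter case the answer can differ for affinely homeomorphic compact sets.}
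\end{Remark}

\section{Local Qualification Conditions}

Interiority conditions depend only on the part of $D$ near the origin. In this section we find all conditions of this kind that guarantee the intersection rules. The counterexamples are obtained by cutting the sets with the help of a bounded convex function that has no subgradient at the origin.

\begin{Lemma}{\bf(bounded convex functions without subgradients).}\label{fun} Let $D\subset X$ be convex with $0\in D\setminus\ri D$. Then there is a convex function $f\colon D\to[-1,1]$ with $f(0)=0$ that has no continuous linear minorant on $D$. If $D$ is closed, we can choose $f$ continuous and such that $f(z_k)/\|z_k\|\to-\infty$ for some nonzero $z_k\in D$ with $z_k\to0$.
\end{Lemma}
{\bf Proof.} Suppose first that
\begin{equation}\label{unb}
\inf\big\{\la x^*,y\ra\big|\;\sigma_D(x^*)\le1,\ y\in K,\ \|y\|=1\big\}=-\infty.
\end{equation}
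Starting with $s_0:=1$, choose inductively $x_k^*\in X^*$ and unit vectors $y_k\in K$ with
$$
\sigma_D(x_k^*)\le2^{-k}s_{k-1},\qquad\la x_k^*,y_k\ra\le-k-\sum_{j<k}\|x_j^*\|,
$$
and then $s_k\in(0,s_{k-1}/2]$ with $z_k:=s_ky_k\in D$ and $s_k\|x_k^*\|\le2^{-k}$. Define
$$
f(x):=\sum_{j=1}^\infty\max\big\{\la x_j^*,x\ra,-2^{-j}\big\},\qquad x\in D.
$$
The $j$th term has modulus at most $2^{-j}$ on $D$. Hence $f$ is continuous and convex, $|f|\le1$, and $f(0)=0$. At $z_k$, the $j$th term is at most $s_k\|x_j^*\|$ for $j<k$, equals $s_k\la x_k^*,y_k\ra$ for $j=k$, and is at most $2^{-j}s_k$ for $j>k$. Thus $f(z_k)\le(1-k)\|z_k\|$, and $f$ has all the stated properties.

Next observe that for each $\delta>0$ there is a unit vector $y\in K$ with $-\delta y\notin D$. Otherwise $(-K)\cap\delta\B\subset D$, which gives $K=\spa D$ and $0\in\ri D$. If $D$ is closed, separation provides $x^*$ with $\sigma_D(x^*)\le1<\la x^*,-\delta y\ra$. Letting $\delta\downarrow0$ verifies \eqref{unb} and settles the closed case.

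For general $D$, suppose that the first assertion is false. Given $\delta$ and $y$ as above, choose $s\in(0,\delta]$ with $sy\in D$ and consider the concave function
$$
g(x):=\sup\big\{\lambda\in[0,1]\big|\;x\in\lambda sy+(1-\lambda)D\big\},\qquad x\in D.
$$
We have $g(sy)=1$, while $-\delta y\notin D$ implies that $g(0)\le\delta/(\delta+s)$. By our supposition, $g(0)-g$ has a continuous linear minorant $x^*$ on $D$. Then $\sigma_D(x^*)\le1$ and
$$
\la x^*,y\ra\le\frac{g(0)-1}s\le-\frac1{\delta+s}\le-\frac1{2\delta}.
$$
So \eqref{unb} holds, and the first paragraph gives a contradiction. $\h$

\begin{Lemma}{\bf(cutting a pair).}\label{cut} Let $A,B,C\subset X$ be convex, let $\pm e\in C\subset A\cap(-B)$, and let $e^*\in X^*$ satisfy $\la e^*,e\ra=1$. Let $f$ be a convex function on a convex set containing $A\cup(-B)$. Suppose that $f(0)=0$, $|f|\le1/2$, and $f$ has no continuous linear minorant on $C$. Then the pair
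$$
A':=\big\{x\in A\big|\;\la e^*,x\ra+f(x)\le0\big\},\qquad B':=\big\{x\in B\big|\;\la e^*,x\ra+f(-x)\le0\big\}
$$
violates the normal rule at the origin.
\end{Lemma}
{\bf Proof.} For $x\in A'\cap B'$ we have $2\la e^*,x\ra\le-f(x)-f(-x)\le0$, so $e^*\in N(0;A'\cap B')$. Suppose that $e^*=u^*+v^*$ with $u^*\in N(0;A')$ and $v^*\in N(0;B')$. At least one of $u^*,v^*$ is positive at $e$.

Let $\la u^*,e\ra>0$. The inequality defining $A'$ is strict at $-e\in A$. The Lagrange multiplier rule under the Slater condition thus gives $\alpha\ge0$ with $u^*\le\alpha(e^*+f)$ on $A$. Evaluation at $e$ shows that $\alpha>0$. Hence $u^*/\alpha-e^*\le f$ on $A\supset C$, a contradiction. If $\la v^*,e\ra>0$, the same argument for $B'$ gives $\beta>0$ with $e^*-v^*/\beta\le f$ on $-B\supset C$, again a contradiction. $\h$

\medskip
We call a pair a {\em local decomposition} of $D$ if its difference coincides with $D$ in some neighborhood of the origin.

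\begin{Theorem}{\bf(the weakest local condition).}\label{local} For a convex subset $D$ of a normed space with $0\in D$, the following are equivalent:

{\bf(i)} Every local decomposition of $D$ in which one set is bounded satisfies the support rule.

{\bf(ii)} Every bounded local decomposition of $D$ satisfies the normal rule.

{\bf(iii)} Either $0\in\ri D$, or the vertex condition $N-N=X^*$ holds.

\noindent If $D$ is closed, it suffices to consider closed pairs in {\rm(ii)}.
\end{Theorem}
{\bf Proof.} Both conditions in (iii) pass to the difference of any local decomposition. Hence (iii)$\Longrightarrow$(i) follows from (MN), Proposition~\ref{cases}(ii), and Theorem~\ref{suff}. The implication (i)$\Longrightarrow$(ii) is clear.

Suppose that (iii) fails. Replacing $D$ by $D\cap\B$, we may assume that $D$ is bounded. If $L=\{0\}$, the decomposition $(D/2,-D/2)$ has intersection $\{0\}$ and its normal cones add up to $N-N\ne X^*$. So (ii) fails.

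If $L\ne\{0\}$, choose $e$ and $e^*$ with $\pm2e\in D$ and $\la e^*,e\ra=1$. Let $f$ be one half of the function given by Lemma~\ref{fun} for the set $2D$, and put
$$
A:=D-e,\qquad B:=-D-e,\qquad C:=D/2.
$$
Then $\pm e\in C\subset A\cap(-B)$ and $A\cup(-B)\subset2D$. Since $f(x)\ge4f(x/4)$, a linear minorant of $f$ on $C$ would also be one on $2D$. Thus Lemma~\ref{cut} applies, and the bounded pair
$$
\O_1:=(A'+e)/2\subset D/2,\qquad\O_2:=(B'+e)/2\subset-D/2
$$
violates the normal rule at $e/2$. Its difference is contained in $D$. If $z\in D$ and $|\la e^*,z\ra|\le1/2$, then $z-e\in A'$ and $-z-e\in B'$, whence $z\in\O_1-\O_2$. So this pair is a local decomposition of $D$. If $D$ is closed, then $f$ is continuous and the pair is closed. $\h$

\medskip
The difference of two closed sets need not be closed, even if they are bounded. The last theorem produces closed counterexamples in this situation as well, when only the cone generated by the difference is prescribed. We need Krein's theorem on normal cones (see \cite{jam}): {\em for a convex cone $P$ with $0\in P$ in a normed space, $N(0;P)-N(0;P)=X^*$ if and only if there is $c>0$ such that $\|x\|\le c\|x+y\|$ for all $x,y\in P$.}

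\begin{Theorem}{\bf(the weakest conic condition for closed sets).}\label{conic} Let $X$ be Banach, and let $K=\cone(A_0-B_0)$ for some closed pair $(A_0,B_0)$. All closed pairs with $\cone(\O_1-\O_2)=K$ satisfy the normal rule if and only if $K$ is a closed subspace or $N(0;K)-N(0;K)=X^*$. The same is true for the support rule.
\end{Theorem}
{\bf Proof.} Either condition yields the support rule, by (AB) or by Proposition~\ref{cases}(ii) and Theorem~\ref{suff}. Suppose that both fail. Without changing $K$, we may assume that $A_0$ and $B_0$ are bounded and contain the origin. Put $D:=A_0-B_0$. By the completeness of $X$ and the closedness of $A_0,B_0$, we have
\begin{equation}\label{series}
\sum_k\lambda_kw_k\in D\quad\mbox{whenever }\ w_k\in D,\ \ \lambda_k\ge0,\ \ \sum_k\lambda_k\le1.
\end{equation}
Given a sequence $w_k\to0$ in $D$, let $C$ be the set of all sums in \eqref{series}; it is compact and convex. The closed sets $A:=A_0+C$ and $B:=B_0-C$ satisfy
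\begin{equation}\label{AB}
C\subset A\cap(-B),\qquad A\cup(-B)\subset2D,\qquad D\subset A-B\subset3D.
\end{equation}

Let $L=\{0\}$. By Krein's theorem and scaling, there are $x_k,y_k\in D$ tending to zero with $\|x_k\|>k\|x_k+y_k\|$. Build $C$ from all these vectors. Then $\cone(A-B)=K$ and $A\cap B=\{0\}$ by \eqref{AB}. Krein's theorem for $\cone C$ gives
$$
N(0;A)+N(0;B)\subset N(0;C)-N(0;C)\ne X^*,
$$
so the normal rule fails.

Let $L\ne\{0\}$. We claim that $0\notin\ri\overline D$. Otherwise $Y:=\spa\overline D$ is closed, and $U:=Y\cap\delta\B$ satisfies $U\subset\overline D\subset D+U/2$ for some $\delta>0$. Iterating this inclusion and using \eqref{series} gives $U\subset2D$. Then $K=Y$, which was excluded.

Now let $f$ be one half of the continuous function given by Lemma~\ref{fun} for $2\overline D$. By continuity we can move the points $z_k$ into $2D$, and after halving them into $D$, while keeping $z_k\to0$ and $f(z_k)/\|z_k\|\to-\infty$. Choose $e,e^*$ with $\pm e\in D$ and $\la e^*,e\ra=1$, and build $C$ from the sequence $e,-e,z_1,z_2,\ldots$. Then $f$ has no continuous linear minorant on $C$. By \eqref{AB} and Lemma~\ref{cut}, the closed pair $(A',B')$ violates the normal rule. We have $A'-B'\subset3D$. For $a\in A_0$, $b\in B_0$, and small $t>0$ we also have $ta-e\in A'$ and $tb-e\in B'$, so $t(a-b)\in A'-B'$. Hence $\cone(A'-B')=K$, which completes the proof. $\h$

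\begin{Remark}{\bf(sets versus functions).} {\rm The closest earlier work on necessity is that of Ernst and Th\'era \cite{et}, who showed that the interiority-type qualification is, in a suitable sense, necessary in the calculus of lower semicontinuous convex {\em functions} on Banach spaces. Lemma~\ref{fun} is in the spirit of their result. For functions, the values can be chosen to defeat the sum rule, and neither the vertex condition nor the facial condition on the difference of the domains is sufficient. An example is $-\sqrt x$ on $[0,1]$ together with the indicator function of $\{0\}$. For sets, a counterexample has to be built into the shape of the sets, and the difference restricts that shape. Lemma~\ref{cut} does this by altering the difference away from the origin. Theorem~\ref{suff} and Example~\ref{stadium} show that such an alteration cannot be avoided in general.}
\end{Remark}

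\end{document}
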